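# An optimal bound on localization in highly connected random graphs with Gaussian couplings: sum rule and mobility edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolvent equations of heterogeneous random graphs predict that eigenvectors with nonzero eigenvalue are extended at high connectivity. We determine how many exceptions there can be on graphs with $N$ nodes, independent edges and centred Gaussian couplings. Let the mean degree $c\le N^a$ ($a<1$) outgrow every power of $\ln N$, and let the expected degrees be at most $c^{1+o(1)}$ but otherwise arbitrary. We prove that, with probability tending to one, at most $N^{o(1)}\sqrt{N/y}$ eigenvectors with eigenvalue bounded away from zero have an inverse participation ratio above $y$. The negative binomial degree distribution with shape parameter $\alpha$ attains this bound. Its spectrum has a mobility edge at $\lambda^2=(\ln N)/2\alpha$. Almost all eigenvectors beyond the edge are localized on single hubs, and almost all those at $\lambda^2\simeq x(\ln N)/\alpha$, with $0<x<1/2$, have fractal dimension $1-2x$. The growth condition on $c$ is needed: for $c=(\ln N)^b$ with fixed $b\ge20$, the number of localized eigenvectors exceeds $\sqrt N$ by a power of $N$.

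## 1. Introduction

The eigenvectors of an adjacency matrix decide whether an excitation of a network spreads through the system or stays near a few nodes. For random graphs they are commonly studied through the distributional equations for the diagonal of the resolvent [1, 2, 3]. Silva and Metz [4] solved these equations in the high-connectivity limit, where the spectral density still depends on the degree distribution [5]. For negative binomial degrees they found that the inverse participation ratio (IPR) vanishes at nonzero eigenvalues. They concluded that the corresponding eigenvectors are all extended when the mean degree is $c=\mathcal O(N^a)$, $a<1$. Tapias and Sollich [6] later examined the centre of the spectrum with the cavity method.

The resolvent equations are obtained by sending $N\to\infty$ at a fixed energy, so they cannot detect $o(N)$ exceptional eigenvectors. Complete delocalization is proved for Erdős–Rényi graphs with $c\gg\ln N$ [7], and for dense matrices whose self-consistent equation has a bounded solution [8]. Neither result covers arbitrary degree fluctuations.

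Exceptions are expected, because a hub can bind an eigenvector [9]. For Erdős–Rényi graphs with $c$ of order $\ln N$, Alt, Ducatez and Knowles proved semilocalization in the spectral tail [10] and localization of the $N^{\mu}$ extreme eigenvectors for $\mu<1/24$ [11]. They argued heuristically that the optimal exponent is $1/4$. Tarzia [12] predicted a partially delocalized phase in the same tail, which is left open in [11]. For inhomogeneous graphs of small mean degree, Buc-d'Alché and Knowles [13] proved semilocalization, and localization for extreme eigenvalues. More is known for a dense Wigner matrix plus a potential, including localization at the edge [14] and the fractal phase of the Rosenzweig–Porter model [15, 16, 17]. Cipolloni, Erdős and Henheik [18] treat arbitrary potentials, and their eigenvector bound is the closest analogue of our inequality (15). These results rely on local laws for dense matrices.

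In this paper we show how far the absence of localization can be strengthened for graphs with independent edges and centred Gaussian couplings. Suppose that $c\le N^a$ outgrows every power of $\ln N$ and that no expected degree exceeds $c^{1+o(1)}$. We prove that the IPRs $Y_\mu$ of the eigenvectors with eigenvalue bounded away from zero obey the sum rule
$$\sum_\mu\sqrt{Y_\mu}\le N^{1/2+o(1)} .$$
Thus at most $N^{1/2+o(1)}$ of them are localized. No regularity of the degree distribution is needed.

We then prove that the negative binomial model of [4] is extremal for this bound. Among the eigenvectors of its $n=N^s$ largest eigenvalues, $0<s<1$, all but a vanishing fraction satisfy
$$Y_\mu=N^{o(1)}\min\{1,\,N/n^2\}.$$
This locates a mobility edge and gives the fractal dimension below it, independently of $c$ in the stated range. Finally, we show that the bound $N^{1/2+o(1)}$ is false when $c=(\ln N)^b$ with fixed $b\ge20$.

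The proofs use no local law. They combine the eigenvalue equation for a minor, as used by Erdős, Schlein and Yau [19], with the incompressibility method of Rudelson and Vershynin [20] in an iterated form similar to that of [21]. We also use an averaging argument of Wegner type [22] and a Combes–Thomas estimate [23].

Section 2 defines the model. Section 3 proves the sum rule, and section 4 proves its optimality. Section 5 discusses the results, and the appendix transfers those of section 4 to the erased configuration model.

## 2. The model and basic estimates

We assign a weight $\kappa_i\ge0$ to each node $i=1,\dots,N$. Given the weights, the edge indicators $c_{ij}=c_{ji}$ ($i<j$) are independent, and they equal one with probability
$$p_{ij}=f(c\kappa_i\kappa_j/N).\tag{1}$$
The fixed function $f:[0,\infty)\to[0,1]$ is continuously differentiable near zero, with $f(0)=0$ and $f'(0)=1$. The choices $\min\{p,1\}$, $1-e^{-p}$ and $p/(1+p)$ give the Chung–Lu, Norros–Reittu and generalized random graphs. The last of these, conditioned on its degrees, is a uniform simple graph with those degrees [24].

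The adjacency matrix has entries $A_{ii}=0$ and $A_{ij}=c_{ij}J_{ij}$. The couplings $J_{ij}=J_{ji}$ are independent centred Gaussians of variance $1/c$. We assume that, for a fixed $a<1$ and a parameter $\Lambda=\Lambda_N$,
$$\ln^2N\le\Lambda=N^{o(1)},\qquad \Lambda^{10}\le c\le N^a,\qquad \max_i\kappa_i\le\Lambda,\qquad \frac12\le\frac1N\sum_i\kappa_i\le2 .\tag{2}$$
Then $p_{ij}=(1+o(1))c\kappa_i\kappa_j/N$ uniformly, and $\kappa_i$ plays the role of the rescaled degree.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_\mu$. The IPR is
$$Y_\mu=\sum_{i=1}^N v_{\mu,i}^4 .\tag{3}$$
We write $A^{(i)}$ for the matrix with node $i$ removed and $\mathbf a_i=(A_{ij})_{j\ne i}$. If $Av=\lambda v$ and $v'=(v_j)_{j\neq i}$, then
$$(\lambda-A^{(i)})v'=v_i\,\mathbf a_i,\qquad \lambda v_i=\mathbf a_i\cdot v' .\tag{4}$$

An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its complement has probability $\mathcal O(N^{-D})$ for every $D$, uniformly over weights satisfying (2). Inequalities are meant for large $N$, and $C$ denotes a constant. We use three standard estimates.

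First, for deterministic $h_j\in[0,1]$, Bernstein's inequality gives w.o.p.
$$\Big|\sum_j(c_{ij}-p_{ij})h_j\Big|\le\Big(\Lambda\sum_jp_{ij}h_j\Big)^{1/2}+\Lambda .\tag{5}$$
In particular, w.o.p. the degrees $k_i$ and the couplings satisfy
$$k_i\le4c\kappa_i+2\Lambda,\qquad |J_{ij}|\le\sqrt{\Lambda/c}.\tag{6}$$

Second, let $X$ be a symmetric $m\times m$ matrix with independent centred Gaussian entries on and above the diagonal. Let $\sigma^2$ be the largest row sum of the variances and $\sigma_*^2$ the largest variance. Then $\mathbb P(\|X\|\ge3\sigma+s)\le m\exp(-s^2/C\sigma_*^2)$ [25, Corollary 3.9]. For $m\le 2N$, therefore, w.o.p.
$$\|X\|\le3\sigma+\sigma_*\sqrt\Lambda .\tag{7}$$
By symmetrization this also holds for rectangular matrices, if $\sigma^2$ bounds both row and column sums.

Third, let $X_j$ be independent centred symmetric matrices of dimension at most $N$, with $\|X_j\|\le\rho$ and $\|\sum_j\mathbb EX_j^2\|\le\sigma^2$. The matrix Bernstein inequality [26, Theorem 1.4] gives $\mathbb P(\|\sum_jX_j\|\ge s)\le2N\exp[-s^2/(2\sigma^2+2\rho s/3)]$.

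To handle nodes of small weight, define
$$U=\{i:\kappa_i\ge c^{-2/3}\},\qquad V=\{i:\kappa_i\ge\Lambda^{-7}\}.$$
We write $\mathbf 1_S$ for the coordinate projection onto a set $S$.

**Lemma 1.** *Under (2), w.o.p.*
$$\|A\|\le7\sqrt\Lambda,\qquad\|A\mathbf 1_{V^c}\|\le\Lambda^{-2},\qquad\sum_{i\in U}\frac{(Av)_i^2}{\kappa_i}\le\Lambda^2\|v\|^2\ \text{ for all }v.\tag{8}$$

*Proof.* Condition on the graph and apply (7) to the three matrices $A$, $A\mathbf 1_{V^c}$ and $(A_{ij}/\sqrt{\kappa_i})_{i\in U,\,j\le N}$. By (5) and (6), their values of $\sigma^2$ are at most $5\Lambda$, $3\Lambda^{-6}$ and $5\Lambda$. For the column sums of the third matrix, use the coefficients $h_i=1/(c\kappa_i)$ in (5). In each case $\sigma_*^2\le c^{-1/3}$, and in the first two $\sigma_*^2\le1/c$. ∎

## 3. A sum rule for arbitrary degree distributions

In this section the weights are deterministic.

**Theorem 1.** *Assume (2), and suppose that $\omega=\ln\Lambda/\ln c$ is at most $1/400$. Then w.o.p.*
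$$\sum_{\mu:\,|\lambda_\mu|\ge1/\Lambda}\sqrt{Y_\mu}\le N^{1/2+35\omega}.\tag{9}$$
*Consequently, for all $y>0$ simultaneously,*
$$\#\{\mu:|\lambda_\mu|\ge1/\Lambda,\ Y_\mu\ge y\}\le N^{35\omega}\sqrt{N/y}.\tag{10}$$

If $c$ outgrows every power of $\ln N$ and $\max_i\kappa_i\le c^{o(1)}$, we can choose $\Lambda$ so that $\omega\to0$.

The proof shows that an eigenvector with a large IPR needs a wide spectral window that contains few eigenvalues. The spectrum has room for only a limited number of such windows. We keep the assumptions of Theorem 1 throughout the section.

### 3.1. Approximate eigenvectors are spread out

A vector is *$m$-sparse* if it has at most $m$ nonzero entries. It is *$(m,\tau)$-spread* if
$$\sum_j\min\{v_j^2,\tau^2/m\}\ge\tau^2 .$$
A vector at distance at least $\tau$ from all $m$-sparse vectors is $(m,\tau)$-spread. This is clear if $m$ of its entries have $v_j^2\ge\tau^2/m$. Otherwise the entries outside the $m$ largest are not truncated, and their squares add up to at least $\tau^2$.

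**Lemma 2.** *Put $m_*=\lfloor\Lambda^{-18}N\rfloor$ and $\tau_*=N^{-27\omega}$. W.o.p. the following holds for every node $i$ and every real $E$ with $1/\Lambda\le|E|\le\Lambda$. If $\|u\|=1$ and $\|(A^{(i)}-E)u\|\le N^{-1/2}$, then the restriction of $u$ to $V\setminus\{i\}$ is $(m_*,\tau_*)$-spread.*

*Proof.* Fix $i$ and remove it from all index sets. By (2), $|V|\ge N/3\Lambda$. Split $V$ into fixed parts $V_1,V_2$, each of size at least $N/8\Lambda$.

*Reduction to $V$.* Condition on the entries with an index in $V^c$, and assume that they satisfy the second bound in (8). Then $\|(E-A_{V^cV^c})^{-1}\|\le2\Lambda$. Define
$$S(E)=A_{VV}-E+A_{VV^c}(E-A_{V^cV^c})^{-1}A_{V^cV}.$$
Only $A_{VV}$ is still random. We have $\|S(E)-S(E')\|\le2|E-E'|$, and $\|S(E)\|\le3\Lambda$ on the event (8). For $u$ as in the statement, solving for $u_{V^c}$ gives
$$\|u_V\|\ge1/2,\qquad\|S(E)u_V\|\le2N^{-1/2}.$$

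*One vector.* Fix $E$ and an $(m,\tau)$-spread vector $v\in\mathbb R^V$. On one of the two parts, say $V_1$, we can choose numbers $0\le x_j\le\min\{v_j^2,\tau^2/m\}$ with sum $\tau^2/2$. Condition also on $A_{V_2V_2}$. The coordinates $(Sv)_l$, $l\in V_2$, are then independent.

Choose independent Bernoulli variables $\xi_{lj}\le c_{lj}$ with mean $p=c\Lambda^{-15}/N$, and put $Z_l=\sum_{j\in V_1}\xi_{lj}x_j$. Given the edges, $(Sv)_l$ is Gaussian with variance at least $Z_l/c$. With $\zeta=p\tau^2/2$ and $h=\tau^2\max\{p,1/m\}$, we have
$$\mathbb EZ_l=\zeta,\qquad\mathbb EZ_l^2\le\zeta^2+\zeta\tau^2/m\le2h\zeta .$$
A Gaussian $X$ with variance $s^2$ and any mean satisfies $\mathbb Ee^{-\beta X^2}\le(1+2\beta s^2)^{-1/2}$. Take $\beta=c/8h$ and use $(1+y)^{-1/2}\le1-y/2+3y^2/8$ for $y\ge0$. This gives
$$\mathbb Ee^{-\beta(Sv)_l^2}\le\mathbb E(1+Z_l/4h)^{-1/2}\le e^{-\zeta/16h}.$$
By Markov's inequality, $\|Sv\|^2\le|V_2|\zeta/4c$ has probability at most $\exp(-|V_2|\zeta/32h)$. Inserting the parameters yields
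$$\mathbb P\big(\|S(E)v\|\le\tau\Lambda^{-9}\big)\le\exp\big(-\Lambda^{-17}\min\{N,cm\}\big).\tag{11}$$

*All sparse spread vectors.* Let $\tau\ge N^{-1/4}$ and $m'=\lfloor\Lambda^{-18}\min\{N,cm\}\rfloor$. Consider the set of pairs $(E,v)$ in which $v$ is a unit vector that is both $m'$-sparse and $(m,\tau)$-spread. This set contains an $N^{-1}$-net with at most $\exp(Cm'\ln N)$ points. Since $\ln N\le\sqrt\Lambda$, a union bound in (11) fails with probability at most $e^{-\sqrt c}$. Passing from the net to the whole set costs at most $(3\Lambda+2)/N$. Hence w.o.p.
$$\|S(E)v\|\ge\tau\Lambda^{-10}\quad\text{for all such pairs.}\tag{12}$$

*Iteration.* Set $m_0=1$, $m_{s+1}=\lfloor\Lambda^{-18}\min\{N,cm_s\}\rfloor$ and $\gamma_s=\Lambda^{-12s}$. We claim that
$$\|S(E)v\|\ge\gamma_s\|v\|\quad\text{for all }E\text{ and all }m_s\text{-sparse }v.\tag{13}$$
For $s=1$ this follows from (12), because every unit vector is $(1,1)$-spread.

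Assume (13), and let $v$ be any unit vector with $\|Sv\|\le\gamma_s/4$. Its distance $\eta$ from the $m_s$-sparse vectors obeys $\gamma_s(1-\eta)\le\gamma_s/4+3\Lambda\eta$. Thus $\eta\ge\gamma_s\Lambda^{-2}$, and $v$ is $(m_s,\gamma_s\Lambda^{-2})$-spread. If $v$ is also $m_{s+1}$-sparse, (12) gives $\|Sv\|\ge\gamma_{s+1}$. This proves the induction step.

We have $m_{s+1}\ge\sqrt c\,m_s$ as long as $cm_s<N$. Therefore $m_s=m_*$ for some $s\le2\ln N/\ln c$, where we stop. Up to that point $\gamma_s\ge N^{-24\omega}$, so all values of $\tau$ used in (12) exceed $N^{-1/4}$. Finally, apply the bound on $\eta$ to $v=u_V/\|u_V\|$. It shows that $u_V$ has distance at least $\gamma_s\Lambda^{-2}/2\ge\tau_*$ from the $m_*$-sparse vectors. ∎

### 3.2. The inverse participation ratio and the level spacing

Let $d=\lceil\Lambda\rceil$, and fix an eigenbasis of each $A^{(i)}$ as a function of that matrix.

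**Lemma 3.** *W.o.p. the following holds for every $i\in U$. Suppose that $d$ consecutive eigenvalues of $A^{(i)}$ lie within $N^{-1/2}$ of some $E$ with $1/\Lambda\le|E|\le\Lambda$. Then the projection $P$ onto their eigenvectors satisfies*
$$\|P\mathbf a_i\|^2\ge\kappa_i\tau_*^2\Lambda^{-8}/N.\tag{14}$$

*Proof.* Condition on a matrix $A^{(i)}$ that satisfies Lemma 2. There are at most $N$ choices of $P$, and we fix one. Given the edges at $i$, the vector $P\mathbf a_i$ is a centred Gaussian with covariance form $Q(u)=c^{-1}\sum_jc_{ij}u_j^2$ on the range of $P$.

Let $u$ be a unit vector in this range. Lemma 2 provides numbers $h_j\in[0,1]$, $j\in V\setminus\{i\}$, with $\sum_jh_j=m_*$ and $u_j^2\ge h_j\tau_*^2/m_*$. The mean of $\sum_jc_{ij}h_j$ is at least $c\kappa_i\Lambda^{-7}m_*/2N\ge c^{1/4}$. By Chernoff's inequality,
$$Q(u)\ge\kappa_i\tau_*^2\Lambda^{-7}/4N$$
except with probability $\exp(-c^{1/4}/8)$. The right side exceeds $N^{-2}$.

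Take a union bound over an $N^{-3}$-net of the unit sphere, which needs at most $(3N^3)^d$ points. W.o.p. the smallest eigenvalue of $Q$ is then at least the right side of (14). On this event, (14) fails with probability at most $\mathbb P(\chi_d^2\le1)\le0.7^{\,d}$. ∎

*Proof of Theorem 1.* For $\mu\le N-d$ put $\Delta_\mu=\lambda_\mu-\lambda_{\mu+d}$. We show that w.o.p.
$$\sqrt{Y_\mu}\le2\Lambda^6\tau_*^{-1}\sqrt N\,\Delta_\mu\qquad\text{whenever }|\lambda_\mu|\ge1/\Lambda.\tag{15}$$
Since $Y_\mu\le1$, we may assume that $\Delta_\mu\le N^{-1/2}$. Write $v=v_\mu$.

Let $i\in U$. By interlacing, $A^{(i)}$ has $d$ consecutive eigenvalues in $[\lambda_{\mu+d},\lambda_\mu]$. Applying their projection to (4) gives $|v_i|\,\|P\mathbf a_i\|\le\Delta_\mu$. Combining this with (14), (8) and $v=Av/\lambda_\mu$, we find
$$\sum_{i\in U}v_i^4\le\Lambda^8\tau_*^{-2}N\Delta_\mu^2\sum_{i\in U}\frac{v_i^2}{\kappa_i}\le\Lambda^{12}\tau_*^{-2}N\Delta_\mu^2 .$$

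For $i\notin U$, (6) gives $\sum_j|A_{ij}|\le5\sqrt\Lambda\,c^{-1/6}$. Riesz–Thorin interpolation between $\ell^2$ and $\ell^\infty$ then shows that
$$\|\mathbf 1_{U^c}A\|_{\ell^4\to\ell^4}\le(35\Lambda c^{-1/6})^{1/2}\le1/2\Lambda .$$
Hence $\sum_{i\notin U}v_i^4\le Y_\mu/16$, and (15) follows.

The spacings telescope, so $\sum_\mu\Delta_\mu\le2d\|A\|$. The last $d$ indices contribute at most $d$ to (9). The whole sum is therefore at most $\Lambda^8\tau_*^{-1}\sqrt N\le N^{1/2+35\omega}$, because $\Lambda\le N^\omega$. ∎

Some restriction near $\lambda=0$ is unavoidable. Assumption (2) allows a positive fraction of isolated nodes, and each of them carries a zero mode with $Y_\mu=1$.

## 4. Optimality for the negative binomial degree distribution

The negative binomial distribution with mean $c$ and variance $c+c^2/\alpha$ is the law of a Poisson variable with random mean $c\kappa$, where $\kappa$ has density
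$$\nu(\kappa)=\frac{\alpha^\alpha\kappa^{\alpha-1}e^{-\alpha\kappa}}{\Gamma(\alpha)}.\tag{16}$$
From now on the weights are independent samples from $\nu$, with $\alpha>0$ fixed. The proofs in this section apply to any density with mean one and
$$\ln\nu(\kappa)=-(\alpha+o(1))\kappa\qquad(\kappa\to\infty).\tag{17}$$
We set $\Lambda=\ln^2N$ and $L=(\ln N)/\alpha$, and we define
$$\mathcal S_x=\{\mu:\lambda_\mu\ge\sqrt{xL}\}.\tag{18}$$
The lower tail behaves in the same way, since $-A$ and $A$ have the same law.

Fix an arbitrarily small $\varepsilon>0$. We call a unit vector *hub-localized* if one node has $|v_i^2-1/2|\le\varepsilon$ and all other nodes have $v_j^2\le\varepsilon$. Its IPR is then $1/4+\mathcal O(\varepsilon)$.

**Theorem 2.** *Let $c\le N^a$ and $\ln c/\ln\ln N\to\infty$, and fix $x\in(0,1)$. W.h.p. $|\mathcal S_x|=N^{1-x+o(1)}$ and the following statements hold.*

*(a) If $x\le1/2$, all but a fraction $o(1)$ of the $\mu\in\mathcal S_x$ satisfy*
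$$N^{-(1-2x)-\varepsilon}\le Y_\mu\le N^{-(1-2x)+\varepsilon}.$$

*(b) If $x>1/2$, then $v_\mu$ is hub-localized for all but a fraction $o(1)$ of the $\mu\in\mathcal S_x$. If $x>3/4$, there are no exceptions.*

For $y=N^{-(1-2x)}$ we have $\sqrt{N/y}=N^{1-x}$. Theorem 2 thus attains (10) at every power-law scale. The next result shows that the correction of order $\omega$ in the exponent is also necessary.

**Theorem 3.** *Let $c=(\ln N)^b$ with fixed $b\ge20$, and let $x=1/2-1/(400b)$. W.h.p. $|\mathcal S_x|=N^{1/2+1/(400b)+o(1)}$, and $v_\mu$ is hub-localized for all but a fraction $o(1)$ of the $\mu\in\mathcal S_x$.*

For comparison, when $b\ge800$, Theorem 1 bounds the number of such eigenvectors by $\mathcal O(N^{1/2+70/b})$.

In sections 4.1 and 4.2 we assume only $\Lambda^{10}\le c\le N^a$, which covers both theorems.

### 4.1. Hubs and the spectral tail

Put $K=\sqrt{\ln N}$ and $H=\{i:\kappa_i>K\}$. By (17), the law of large numbers and elementary moment bounds, w.h.p. the mean weight is $1+o(1)$ and
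$$\max_i\kappa_i=(1+o(1))L,\qquad\sum_{i\in H}\kappa_i\le Ne^{-\alpha K/2},\qquad\#\{i:\kappa_i\ge yL\}=N^{1-y+o(1)}\tag{19}$$
for each fixed $y\in(0,1)$. In particular, (2) holds.

Write $A=A_0+W$, where $A_0$ consists of the block $B=A_{HH^c}$ and its transpose. Let $D=\mathrm{diag}(\kappa_i)_{i\in H}$.

**Lemma 4.** *Fix $0<y'<y<1$. W.h.p.*
$$\|W\|\le7\sqrt K,\qquad\|BB^T-D\|=o(L),\tag{20}$$
*and the following statements hold with uniform error terms.*

*(a) $\lambda_1$ and $\|A\|$ equal $(1+o(1))\sqrt L$, and $|\mathcal S_y|=N^{1-y+o(1)}$.*

*(b) For $\mu\in\mathcal S_y$, the vector $v_\mu$ has squared norm $1/2+o(1)$ on $H$, and also on $\{i:\kappa_i\ge y'L\}$. Its entries outside $H$ are $o(1)$.*

*(c) If $\kappa_i\ge yL$, then $\sum_{\mu\in\mathcal S_{y'}}v_{\mu,i}^2=1/2+o(1)$.*

*Proof.* Condition on the weights. By (5) and (19), w.o.p. every node has at most $c\Lambda^{-5}$ neighbours in $H$. Together with (6) and (7), this gives the bound on $W$. It also shows that w.o.p. the columns $B_j$ of $B$ satisfy $\|B_j\|^2\le\Lambda^{-4}$.

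These columns are independent, and $\sum_j\mathbb EB_jB_j^T$ is diagonal with entries $(1+o(1))\kappa_i$. Replace $B_j$ by zero whenever $\|B_j\|^2>\Lambda^{-4}$. This changes the expectation by $o(1)$. The matrix Bernstein inequality with $\rho=\Lambda^{-4}$, $\sigma^2=\Lambda^{-3}$ and $s=1$ now gives (20).

The positive eigenvalues of $A_0$ are the nonzero singular values of $B$. Thus (a) follows from (19), (20) and Weyl's inequality. We also have $\|A^2-A_0^2\|=o(L)$.

For (b), write $v=v_\mu$ and $\lambda=\lambda_\mu$. Both $\lambda\|v_H\|^2$ and $\lambda\|v_{H^c}\|^2$ equal $v_H^TBv_{H^c}+\mathcal O(\|W\|)$, so $\|v_H\|^2=1/2+o(1)$. Restricting $A^2v=\lambda^2v$ to $H$ gives $\|(D-\lambda^2)v_H\|=o(L)$. Hence the nodes of $H$ with $\kappa_i<y'L$ carry squared norm $o(1)$. For $j\notin H$ we have $|\lambda v_j|\le\|W\|+\|B_j\|=o(\sqrt L)$.

For (c), consider the probability measure $\sum_\mu v_{\mu,i}^2\delta_{\lambda_\mu}$, which is supported in $[-2\sqrt L,2\sqrt L]$. With $e_i$ the coordinate vector at $i$, we have $\|(A^2-\kappa_i)e_i\|=o(L)$. So all but $o(1)$ of the mass lies within $o(\sqrt L)$ of $\pm\sqrt{\kappa_i}$. The mean of the measure is $A_{ii}=0$, so each sign carries mass $1/2+o(1)$. ∎

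### 4.2. The self-energy of a hub and its resonances

Fix $x\in(0,1)$ and $0<\delta<x/10$, and define
$$n=N^{1-x},\qquad t=\sqrt{(x-2\delta)L},\qquad H_*=\{i:(x-\delta)L\le\kappa_i\le2L\}.$$
We call the nodes of $H_*$ *hubs*. For a node $i$, let $(\theta_k,u_k)$ be the eigenpairs of $A^{(i)}$. For $E>t$ put
$$R(E)=\sum_{\theta_k\le t}\frac{u_ku_k^T}{E-\theta_k},\qquad F(E)=E-\mathbf a_i^TR(E)\mathbf a_i .\tag{21}$$
The quadratic form is the self-energy of node $i$, without the contribution of the spectral tail. Note that $F'\ge1$. We define the energy of the node by
$$E_i=\min\{E\ge t+1:F(E)\ge0\}.$$
Either $E_i=t+1$ or $F(E_i)=0$. Moreover $E_i\le t+1+\|\mathbf a_i\|$, which is less than $\Lambda$ on the event (8).

Let $\langle\cdot\rangle_i$ be the expectation given $A^{(i)}$ and $(\kappa_j)_{j\ne i}$. These data are independent of $\kappa_i$. They determine the event $\mathcal G_i$ that

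- $\|A^{(i)}\|\le\Lambda$, and at most $nN^{3\delta}$ of the $\theta_k$ exceed $t$;
- $\max_{j\ne i}\kappa_j\le2L$, and $N^{-1}\sum_{j\ne i}\kappa_j\in[3/4,3/2]$.

By Lemma 4 and interlacing, w.h.p. all the $\mathcal G_i$ occur.

The next lemma controls the distribution of $E_i$ down to the scale $1/N$. The weight $\kappa_i$ supplies the randomness above the scale $c^{-1/2}$, and the couplings supply it below that scale.

**Lemma 5.** *Let $I=(E,E+1/N]$ with $t+1\le E\le\Lambda$, and let the vector $u$ be determined by the conditioning. On $\mathcal G_i$,*
$$\langle\mathbf 1\{i\in H_*,E_i\in I\}\rangle_i\le N^{-x+2\delta}|I|,\tag{22}$$
$$\langle(\mathbf a_i\cdot u)^2\,\mathbf 1\{i\in H_*,E_i\in I\}\rangle_i\le N^{-1-x+2\delta}\|u\|^2|I|.\tag{23}$$
*Inequality (23) remains true if both the condition $E_i\in I$ and the factor $|I|$ are dropped.*

*Proof.* We may take $\|u\|=1$. On the range of weights that defines $H_*$ we have $\nu\le N^{-x+\delta+o(1)}$. Given $\kappa_i$ in this range, the mean of $(\mathbf a_i\cdot u)^2$ is at most $\Lambda^2/N$. This proves the last assertion. Since $\langle(\mathbf a_i\cdot u)^4\rangle_i\le3$, in the rest of the proof we may assume any event that holds w.o.p.

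Write $R=R(E)$, so that $0\le R\le1$. If $E_i\in I$, then $F(E_i)=0$, and (6) gives
$$|\mathbf a_i^TR\mathbf a_i-E|\le(1+\|\mathbf a_i\|^2)/N\le\Lambda^2/N.\tag{24}$$

*Averaging over the weight.* Given $\kappa_i=\kappa$, the quadratic form has mean
$$\varphi(\kappa)=c^{-1}\sum_jf(c\kappa\kappa_j/N)R_{jj}.$$
We have $R\ge(1-P)/2\Lambda$, where $P$ projects onto the $u_k$ with $\theta_k>t$ and has trace at most $nN^{3\delta}$. It follows that $\varphi'\ge1/4\Lambda$ on $[0,2L]$.

Let $T$ be the restriction of $R/c$ to the neighbours of $i$. Then $\mathbf a_i^TR\mathbf a_i=g^TTg$, with $g$ a standard Gaussian vector and $\|T\|\le1/c$. By (5) and (6), w.o.p. $T$ has dimension at most $c\Lambda$ and $|\mathrm{tr}\,T-\varphi(\kappa)|\le\Lambda/\sqrt c$. Bernstein's inequality for sums of squared Gaussians gives w.o.p. $|g^TTg-\mathrm{tr}\,T|\le\Lambda/\sqrt c$.

Thus (24) requires $|\varphi(\kappa_i)-E|\le3\Lambda/\sqrt c$. This confines $\kappa_i$ to an interval of length at most $24\Lambda^2/\sqrt c$. The probability that $i$ is a hub with such a weight is at most $N^{-x+\delta+o(1)}/\sqrt c$.

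*Averaging over the couplings.* Fix such a weight, and a set of neighbours obeying the above bounds on $T$. Then $\mathrm{tr}\,T\ge1/\Lambda$. Eigenvalues of $T$ below $s=1/(2c\Lambda^2)$ contribute at most $1/2\Lambda$ to the trace. Hence at least $c/2\Lambda$ eigenvalues are at least $s$.

Condition further on $\mathbf a_i\cdot u$, which is one linear function of $g$. After diagonalization on the orthogonal complement, $g^TTg$ becomes a constant plus $\sum_l(s_lg_l^2+\beta_lg_l)$, with independent standard Gaussians $g_l$. By interlacing, at least $m=c/2\Lambda-1$ of the $s_l$ are at least $s$. For every real $\beta_l$,
$$\big|\mathbb Ee^{\mathrm i\xi(s_lg_l^2+\beta_lg_l)}\big|\le(1+4\xi^2s_l^2)^{-1/4}.$$
The conditional density of $g^TTg$ is therefore at most
$$\frac1{2\pi}\int(1+4\xi^2s^2)^{-m/4}d\xi\le\frac C{s\sqrt m}\le\Lambda^3\sqrt c .$$
So (24) has conditional probability at most $2\Lambda^5\sqrt c/N$, whatever the value of $\mathbf a_i\cdot u$.

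Multiplying the two probabilities cancels $\sqrt c$ and proves (22). Including the mean of $(\mathbf a_i\cdot u)^2$ proves (23). ∎

Choose a width $\Gamma\in[1/N,1/2]$, and consider only eigenvalues $\lambda_\mu\ge t+2$. We say that $\mu$ is *resonant* with a hub $i$ if $|\lambda_\mu-E_i|\le\Gamma$. Let $r_i$ be the number of resonant $\mu$, and let $m_i$ be the sum of $v_{\mu,i}^2$ over the nonresonant ones.

**Lemma 6.** *W.h.p.*
$$\sum_{i\in H_*}(r_i-1)_+\le N^{6\delta}n^2\Gamma,\qquad\sum_{i\in H_*}m_i\le N^{6\delta}\frac{n^2}{N\Gamma}.\tag{25}$$

*Proof.* We estimate the expectation of the $i$th term on the event $\mathcal G_i\cap\{E_i\le\Lambda\}$, sum over $i$, and apply Markov's inequality.

If $r_i>0$, then $E_i>t+1$. By interlacing, at least $r_i-1$ of the $\theta_k>t$ lie within $\Gamma$ of $E_i$. By (22), the first sum has expectation at most
$$N\cdot nN^{3\delta}\cdot4\Gamma N^{-x+2\delta}=4N^{5\delta}n^2\Gamma .$$

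For the second sum, put $w=\sum_{\theta_k>t}(\mathbf a_i\cdot u_k)u_k$. For an eigenpair $(\lambda,v)$ with $\lambda\ge t+2$, equation (4) gives $v_iF(\lambda)=w\cdot v'$. Since $F'\ge1$,
$$|v_i|\,|\lambda-E_i|\le|w\cdot v'|.\tag{26}$$
If $E_i=t+1$, summing squares over the eigenvectors gives $m_i\le\|w\|^2$.

If $E_i>t+1$, define
$$z=E_i+\mathrm i\Gamma,\qquad \tilde w=(z-A^{(i)})^{-1}w,\qquad Z_i=\frac1\Gamma\sum_{\theta_k>t}\frac{(\mathbf a_i\cdot u_k)^2}{|z-\theta_k|}.$$
Then $\|\tilde w\|^2\le Z_i$ and $|\tilde w\cdot\mathbf a_i|\le\Gamma Z_i$, where the dot product is bilinear. Equation (4) also gives
$$w\cdot v'=(z-\lambda)\,\tilde w\cdot v'+v_i\,\tilde w\cdot\mathbf a_i .$$
If $Z_i\le1/2$ and $|\lambda-E_i|>\Gamma$, inserting this in (26) yields $v_i^2\le8|\tilde w\cdot v'|^2$. Summing over the eigenvectors gives $m_i\le8Z_i$. This inequality is trivial when $Z_i>1/2$.

Partition the range of $E_i$ into intervals $I$ of length $1/N$. For each $k$ we have $\sum_I|I|\sup_{E\in I}|E+\mathrm i\Gamma-\theta_k|^{-1}\le C\ln N$. Apply (23) to $Z_i$, and the last assertion of Lemma 5 to $\|w\|^2$. The second sum in (25) then has expectation at most
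$$N\cdot nN^{3\delta}\cdot N^{-1-x+2\delta}\,\frac{C\ln N}{\Gamma}=CN^{5\delta}\ln N\,\frac{n^2}{N\Gamma}.\qquad∎$$

### 4.3. The mobility edge and the fractal dimension

*Proof of Theorem 2.* Lemma 4 gives $|\mathcal S_x|=nN^{o(1)}$. It also shows that every $v_\mu$ with $\mu\in\mathcal S_x$ has squared norm $1/2+o(1)$ on $H_*$.

(a) Here $\omega\to0$. By (10), applied conditionally on the weights, at most $nN^{-\varepsilon/2+o(1)}$ indices violate the upper bound.

For the lower bound take $\Gamma=N^{-x+8\delta}$. Since $|H_*|\le nN^{2\delta}$ and $x\le1/2$, Lemma 6 gives
$$\sum_{i\in H_*}m_i\le nN^{-2\delta},\qquad\sum_{i\in H_*}r_i\le2nN^{1-2x+14\delta}.$$
Exchange the sums over $i$ and $\mu$. With at most $3nN^{-\delta}$ exceptions, each $\mu\in\mathcal S_x$ is resonant with at most $N^{1-2x+15\delta}$ hubs, and $v_\mu$ has squared norm at most $N^{-\delta}$ on the other hubs. The resonant hubs therefore carry squared norm $1/2+o(1)$. By the Cauchy–Schwarz inequality,
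$$Y_\mu\ge\tfrac15N^{-(1-2x)-15\delta}.$$
It remains to choose $\delta<\varepsilon/16$.

(b) Call a hub *good* if $r_i\le1$ and $m_i\le1/\Lambda$. By Lemma 4(c), a good hub has exactly one resonant eigenvector, and this vector has $v_{\mu,i}^2=1/2+o(1)$. By Lemma 4(b), all its other entries are $o(1)$, so it is hub-localized.

Now let $\mu\in\mathcal S_x$ be resonant with no good hub. Its squared norm on $H_*$ is at least $1/3$, and it lies entirely on hubs that are nonresonant or not good. Each node carries total squared amplitude one over all eigenvectors. Therefore
$$\#\{\mu\in\mathcal S_x:v_\mu\text{ is not hub-localized}\}\le3\sum_{i\in H_*}\big[(r_i-1)_++(1+\Lambda)m_i\big].\tag{27}$$
For $\Gamma=N^{-1/2}$, the right side is at most $N^{3/2-2x+7\delta}$. For small $\delta$, this is $o(|\mathcal S_x|)$ if $x>1/2$, and it is less than one if $x>3/4$. ∎

### 4.4. Polylogarithmic connectivity

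Inequality (27) uses only Lemma 4, so it holds for every $x\in(0,1)$ and every $\Lambda^{10}\le c\le N^a$. When $c=(\ln N)^b$, the decay of eigenvectors away from the hubs improves the second bound in (25) by a power of $N$.

*Proof of Theorem 3.* Put $\sigma=1/(100b)$, so that $n=N^{1/2+\sigma/4}$. Take $\delta<\sigma/40$, which ensures $t^2\ge L/3$. Give length zero to the edges that have an end in $H$, and length one to all other edges. A *cluster* is a connected component of the graph formed by the edges of length zero.

*The clusters are small.* Let $h=\lceil\ln N\rceil$. A cluster with at least $h$ nodes of $H$ contains a tree with at most $2h$ nodes, at least $h$ of which lie in $H$. Indeed, such a tree can be grown by adding at most two nodes for each new node of $H$.

There are at most $4^s$ shapes of trees with $s$ nodes, and at most $2^s$ ways to mark the nodes in $H$. Also $p_{ij}\le c\Lambda^2/N$. Given weights satisfying (19), the expected number of these trees is thus at most
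$$(h+1)N(8c\Lambda^2)^{2h}e^{-\alpha Kh/2}=o(1).$$
All degrees are at most $c\Lambda$. Hence w.h.p. every cluster has at most $c\Lambda^2$ nodes and at most $c^3/2$ outgoing edges.

Let $H'=\{j:\kappa_j>L/4\}$ and $\ell=\lfloor\ln N/(24\ln c)\rfloor$. Fix $i$, and measure distances with the above lengths in the graph without $i$. Let $\psi_j$ be the minimum of $\ell$ and the distance from $j$ to $H'\setminus\{i\}$. The set $\mathcal B_i=\{j\neq i:\psi_j<\ell\}$ then satisfies
$$|\mathcal B_i|\le|H'|c^{3\ell}\le N^{9/10}.\tag{28}$$

*The eigenvectors decay.* Let $M$ be the restriction of $A$ to the complement $\Omega$ of $H'\cup\{i\}$. By (20), $\|M\|\le(1/2+o(1))\sqrt L$. Put $q=(\ln N)^{1/8}$ and $Q=\mathrm{diag}(q^{\psi_j})_{j\in\Omega}$, and let $\Pi_s$ project onto $\{j\in\Omega:\psi_j=s\}$.

The function $\psi$ is constant along edges of length zero and changes by at most one along the others. Therefore
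$$QMQ^{-1}-M=(q-1)M_++(q^{-1}-1)M_+^T,\qquad M_+=\sum_s\Pi_{s+1}W\Pi_s .$$
The blocks of $M_+$ have orthogonal domains and orthogonal ranges, so $\|M_+\|\le\|W\|$. Since $q\|W\|=o(\sqrt L)$, we obtain $\|QMQ^{-1}\|\le(1/2+o(1))\sqrt L$.

Let $(\theta,u)$ be an eigenpair of $A^{(i)}$ with $\theta>t\ge\sqrt{L/3}$. The vector $(\theta-M)u_\Omega$ has norm at most $2\sqrt L$. It is supported on neighbours of $H'\setminus\{i\}$, where $\psi=0$, so it equals $(\theta-QMQ^{-1})Qu_\Omega$. It follows that $\|Qu_\Omega\|\le C$, and hence
$$\sum_{j\notin\mathcal B_i}u_j^2\le C^2q^{-2\ell}=N^{-1/(96b)+o(1)}\le N^{-\sigma}.\tag{29}$$

*Conclusion.* Statements (28) and (29) depend only on $A^{(i)}$ and $(\kappa_j)_{j\ne i}$, and w.h.p. they hold for all $i$. We add them to the definition of $\mathcal G_i$.

The expected number of hubs $i$ that satisfy $\mathcal G_i$ and have a neighbour in $\mathcal B_i$ is at most $nN^{2\delta-1/10}$. For these hubs we use $m_i\le1$. For all other hubs, $\mathbf a_i\cdot u_k$ is unchanged when $u_k$ is set to zero on $\mathcal B_i$. Applying Lemma 5 to these truncated vectors gains the factor $N^{-\sigma}$ in the proof of Lemma 6. Thus w.h.p.
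$$\sum_{i\in H_*}m_i\le N^{6\delta-\sigma}\frac{n^2}{N\Gamma}+nN^{3\delta-1/10}.$$
Choose $\Gamma=N^{-(1+\sigma)/2}$ and use the first bound in (25). The right side of (27) is then at most $nN^{-\sigma/4+7\delta}=o(|\mathcal S_x|)$. ∎

## 5. Summary and discussion

We have determined, at the level of exponents, how much localization is compatible with high connectivity in the model of section 2. When $\omega\to0$, all but a vanishing fraction of $N$ of the eigenvectors with $|\lambda|\ge1/\Lambda$ have IPR $N^{-1+o(1)}$. This supports the prediction of the resolvent equations at fixed nonzero energy. The number of localized exceptions is at most $N^{1/2+o(1)}$, and negative binomial degrees produce that many.

The absence of localization found in [4] therefore does not extend to the whole spectrum, for any finite $\alpha$. Under the assumptions of Theorem 2, the average IPR over $\mathcal S_x$ tends to $1/4$ for $x>1/2$. It tends to zero for $x<1/2$, by (9) and $Y_\mu\le\sqrt{Y_\mu}$. Lemma 4 also shows that the largest eigenvalue grows like $\sqrt{(\ln N)/\alpha}$. The linear stability inferred in [4] from an expansion in $1/\alpha$ is thus lost when $N\to\infty$ at fixed $\alpha$.

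The exponents have the usual Rosenzweig–Porter interpretation [12, 15]. A part of the tail with $n$ eigenvalues has level spacing about $1/n$, while each hub acquires a width about $n/N$. An eigenvector then covers about $\max\{1,n^2/N\}$ hubs. The sum rule shows that no other degree sequence allowed by (2), with $\omega\to0$, gives more localization on a power-law scale.

Several questions remain open. Below the mobility edge we describe almost all eigenvectors, and we do not exclude rare localized ones. For $c=(\ln N)^b$ we show that localization extends below $x=1/2$, but we do not locate the edge. The proofs use centred Gaussian couplings, and unweighted graphs would need a discrete substitute for Lemma 5.

## Appendix. Transfer to the erased configuration model

Draw independent negative binomial degrees, conditioned on having an even sum, and pair the half-edges uniformly. Erase loops, merge parallel edges, and put independent centred Gaussian couplings of variance $1/c$ on the remaining edges. We show that Theorems 2 and 3 hold for this model. It suffices to prove that an event concerning $A$ has probability $o(1)$ here if it has probability $o(1)$ in model (1), with weights (16) and $f(p)=1-e^{-p}$.

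Put $\Theta=\sum_i\kappa_i$ and $\pi_i=\kappa_i/\Theta$. For gamma weights, $\pi$ is independent of $\Theta$. Both graphs can be generated by drawing $M$ edges with independent endpoints of law $\pi$, and then erasing loops and merging parallel edges:

- In model (1), $M$ is Poisson with mean $c\Theta^2/2N$.
- In the configuration model, $2M$ is Poisson with mean $c\Theta$, and the joint law is conditioned on this number being even. Indeed, the degrees are multinomial given $\pi$ and their sum, and pairing consecutive entries of a sequence of independent labels gives a uniform pairing.

In both cases $M$ is independent of $\pi$, so the models differ only in the law of $M$.

Let $\Phi(s)$ be the probability of the event when $M$ is Poisson with mean $cs/2$. By assumption, $\mathbb E\Phi(\Theta^2/N)\to0$. For $u>0$ and integers $m\ge0$,
$$\frac{\mathbb P(\mathrm{Poi}(2u)=2m)}{\mathbb P(\mathrm{Poi}(u)=m)}=\frac{e^{-u}u^m}{m!}\,\frac{4^m}{\binom{2m}m}\le1 .$$
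For $m\ge1$ this holds because the two factors are at most $(2\pi m)^{-1/2}$ and $2\sqrt m$. A Poisson variable is even with probability at least $1/2$. The event therefore has probability at most $2\,\mathbb E\Phi(\Theta)$ in the configuration model.

By the local limit theorem for gamma densities, $(\Theta-N)/\sqrt N$ and $(\Theta^2/N-N)/\sqrt N$ converge in total variation to centred Gaussians with variances $1/\alpha$ and $4/\alpha$. The first Gaussian density is at most twice the second. Hence $\mathbb E\Phi(\Theta)\le2\,\mathbb E\Phi(\Theta^2/N)+o(1)\to0$. ∎

## References

[1] Rogers T, Pérez Castillo I, Kühn R and Takeda K 2008 Cavity approach to the spectral density of sparse symmetric random matrices *Phys. Rev. E* **78** 031116

[2] Kühn R 2008 Spectra of sparse random matrices, arXiv:0803.2886

[3] Bordenave C and Lelarge M 2010 Resolvent of large random graphs *Random Struct. Algorithms* **37** 332

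[4] Silva J D and Metz F L 2022 Analytic solution of the resolvent equations for heterogeneous random graphs: spectral and localization properties, arXiv:2209.06805

[5] Dembo A, Lubetzky E and Zhang Y 2021 Empirical spectral distributions of sparse random graphs, in *In and Out of Equilibrium 3* (Birkhäuser)

[6] Tapias D and Sollich P 2023 Multifractality and statistical localization in highly heterogeneous random networks, arXiv:2311.15808

[7] He Y, Knowles A and Marcozzi M 2019 Local law and complete eigenvector delocalization for supercritical Erdős–Rényi graphs *Ann. Probab.* **47** 3278

[8] Ajanki O, Erdős L and Krüger T 2017 Universality for general Wigner-type matrices *Probab. Theory Relat. Fields* **169** 667

[9] Nadakuditi R R and Newman M E J 2012 Spectra of random graphs with arbitrary expected degrees, arXiv:1208.1275

[10] Alt J, Ducatez R and Knowles A 2020 Delocalization transition for critical Erdős–Rényi graphs, arXiv:2005.14180

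[11] Alt J, Ducatez R and Knowles A 2023 Localized phase for the Erdős–Rényi graph, arXiv:2305.16294

[12] Tarzia M 2021 Fully localized and partially delocalized states in the tails of Erdős–Rényi graphs in the critical regime, arXiv:2112.11560

[13] Buc-d'Alché T and Knowles A 2026 Semilocalization for inhomogeneous random graphs, arXiv:2604.11682

[14] Lee J O and Schnelli K 2016 Extremal eigenvalues and eigenvectors of deformed Wigner matrices *Probab. Theory Relat. Fields* **164** 165

[15] Kravtsov V E, Khaymovich I M, Cuevas E and Amini M 2015 A random matrix model with localization and ergodic transitions *New J. Phys.* **17** 122002

[16] von Soosten P and Warzel S 2019 Non-ergodic delocalization in the Rosenzweig–Porter model *Lett. Math. Phys.* **109** 905

[17] Benigni L 2020 Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble *Ann. Inst. H. Poincaré Probab. Stat.* **56** 2822

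[18] Cipolloni G, Erdős L and Henheik J 2026 On a Rosenzweig–Porter-type model, arXiv:2607.02446

[19] Erdős L, Schlein B and Yau H-T 2009 Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices *Ann. Probab.* **37** 815

[20] Rudelson M and Vershynin R 2008 The Littlewood–Offord problem and invertibility of random matrices *Adv. Math.* **218** 600

[21] Basak A and Rudelson M 2017 Invertibility of sparse non-Hermitian matrices *Adv. Math.* **310** 426

[22] Wegner F 1981 Bounds on the density of states in disordered systems *Z. Phys. B* **44** 9

[23] Combes J M and Thomas L 1973 Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators *Commun. Math. Phys.* **34** 251

[24] van der Hofstad R 2017 *Random Graphs and Complex Networks* vol 1 (Cambridge University Press) ch 6 and 7

[25] Bandeira A S and van Handel R 2016 Sharp nonasymptotic bounds on the norm of random matrices with independent entries *Ann. Probab.* **44** 2479

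[26] Tropp J A 2012 User-friendly tail bounds for sums of random matrices *Found. Comput. Math.* **12** 389
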